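# Nonlinear Encodings and Error Exponents for Summary Reports in the Attribution Reporting API

Claude

*Autonomous unpublished manuscript*

## Abstract

The Attribution Reporting API fixes the noise in a summary report, but lets the analyst choose how conversions are encoded. Existing work tunes a linear encoding, whose variance decays as $1/\varepsilon^2$. We ask what the best encoding achieves when $\varepsilon$ is large.

Consider $d$ bounded queries, with $d$ fixed, and at most $C$ conversions per impression. Assume that there are sufficiently many impressions, and that the integer contribution budget is large enough for discretization to be negligible. We give an encoding with mean squared error $O(e^{-\varepsilon/((d+2)C)})$. No encoding does better by more than a constant factor for $d=1$, or by more than a factor $O(\sqrt{\varepsilon/C})$ for $d=2$, even if it can see earlier conversions. For $d\ge3$, the exponent is optimal among encodings that touch $o(\varepsilon/C)$ keys per impression, and no encoding improves it by more than a factor $(d+2)/d$.

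For $d\le 2$, it follows that access to earlier conversions leaves the optimal exponent unchanged, while encoding an impression's conversions jointly multiplies it by $C$. The joint exponent is exactly half that of the best unrestricted $\varepsilon$-differentially private mechanism.

## 1 Introduction

Summary reports in the Attribution Reporting API (ARA) let an ad-tech measure conversions under differential privacy (DP). Each conversion is encoded as a vector of non-negative integers. The browser limits the total mass contributed by each impression, and an aggregation service releases the sum of the vectors with discrete Laplace noise. The ad-tech controls only the encoding and the reconstruction.

Aksu et al. [1] formalized this design problem. They encode each clipped value proportionally on its own key, and optimize the clipping thresholds, the budget fractions and a count limit $C$. The resulting variance is of order $C^2/\varepsilon^2$. Their experiments run up to $\varepsilon=64$, the limit reported for the aggregation service [9].

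At such values of $\varepsilon$, Laplace noise is far from optimal: the staircase mechanism estimates a bounded sum with mean squared error $\Theta(e^{-2\varepsilon/3})$ [8]. But the ad-tech cannot change the noise. We therefore ask: *with the noise fixed and the encoding free, how fast can the error of a summary report decrease with $\varepsilon$?*

### 1.1 Summary of Contributions

Let $n$ be the number of impressions, $\Gamma$ the contribution budget, and $\eta:=\varepsilon/C$. Throughout, we assume $\eta\ge 2d+4$ and $\varepsilon^2\le\Gamma$. Implied constants depend only on $d$.

- **An encoding with exponentially small error.** We achieve error $O(e^{-\eta/(d+2)})$ whenever $Cn\le(\Gamma/\varepsilon)^2$ (Theorem 4.2). The encoding needs no change to the API as modeled in [1], and it has the same bias as the encoding analyzed there.
- **Lower bounds against all encodings.** These are our main results (Theorem 6.1). They allow any number of keys, shared randomness, dependence on earlier conversions, and arbitrary reconstruction. For $n$ above an explicit threshold, the error is $\Omega(e^{-\eta/3})$ for $d=1$ and $\Omega(e^{-\eta/4}/\sqrt\eta)$ for $d=2$. These are the two values of $d$ in the experiments of [1].
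- **More queries.** For every $d$ and large enough $n$, the error is $\Omega(e^{-\eta/d}/\eta)$. If each impression touches $o(\eta)$ keys, it is at least $e^{-\eta/(d+2)-o(\eta)}$.
- **The value of history and of joint encoding.** Aksu et al. ask how much would be gained if contributions could depend on earlier conversions, or could be computed jointly. Table 1 answers both questions up to constants, for the worst-case error of one query.

| Class of mechanisms | Mean squared error |
|---|---|
| Linear encoding of [1] | $\Theta(C^2/\varepsilon^2)$ |
| Best encoding of each conversion separately | $\Theta(e^{-\varepsilon/(3C)})$ |
| Best encoding with access to earlier conversions | $\Theta(e^{-\varepsilon/(3C)})$ |
| Best joint encoding of an impression's conversions | $\Theta(C^2e^{-\varepsilon/3})$ |
| Best $\varepsilon$-DP mechanism (known) | $\Theta(C^2e^{-2\varepsilon/3})$ |

*Table 1: Worst-case error for $d=1$, when $6C\le\varepsilon\le\sqrt\Gamma$ and $2C\lceil e^{\varepsilon/6}\rceil\le n\le\Gamma^2/(C\varepsilon^2)$. One admissible setting is $\Gamma=2^{16}$, $\varepsilon=64$, $C=2$, $n=2\cdot10^5$.*

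### 1.2 Overview of the Rest of the Paper

Sections 2 and 3 give the notation and the model. Section 4 presents the encoding, and Section 5 evaluates its variance numerically. Section 6 proves the lower bounds. Earlier work is discussed in Section 7, and open questions in Section 8.

## 2 Preliminaries

We fix $n$ impressions and $d$ queries. After clipping and scaling, a conversion is a vector $y\in[0,1]^d$ of query values. A *dataset* $D$ assigns to each impression $x$ a sequence $D_x$ of at most $C$ conversions. The aggregate $V_D\in\mathbb R^d$ is the sum of all conversions in $D$.

Two datasets are *adjacent* if one arises from the other by deleting all conversions of one impression. An algorithm is *$\varepsilon$-DP* [7] if the probability of any set of outputs changes by a factor of at most $e^\varepsilon$ between adjacent datasets.

The distribution $\mathrm{DLap}(\alpha)$ gives mass $\tanh(\alpha/2)e^{-\alpha|j|}$ to each integer $j$. If $X\sim\mathrm{DLap}(\alpha)$ and $j\ge1$ is an integer, then
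$$\operatorname{Var}(X)=\frac1{2\sinh^2(\alpha/2)}\le\frac2{\alpha^2},\qquad \Pr[|X|\ge j]=\frac{e^{-\alpha(j-1/2)}}{\cosh(\alpha/2)}.\tag{1}$$
From now on, $\alpha:=\varepsilon/\Gamma\le1$. We write $\mathsf{RR}$ for unbiased randomized rounding to a neighboring integer, which has variance at most $1/4$. Inequalities between vectors are coordinatewise, and an unmarked norm is Euclidean.

## 3 Background and Setup

### 3.1 ARA Summary Reports

**Definition 3.1.** A *joint mechanism* consists of a finite key set $K$, a random seed $\omega$, a reconstruction map $\mathcal R$, and a map $\Phi_x^\omega$ for each impression $x$. The map $\Phi_x^\omega$ sends sequences of conversions to vectors in $\mathbb Z_{\ge0}^K$ of $\ell_1$-norm at most $\Gamma$, and sends the empty sequence to $0$. The summary report and the estimate are
$$W=\sum_x\Phi_x^\omega(D_x)+\mathrm{DLap}(\alpha)^{\otimes K},\qquad U=\mathcal R(W,\omega).$$
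The mechanism is:

- *online* if appending a conversion never decreases a coordinate of $\Phi_x^\omega$;
- *stateless* if each conversion is encoded separately, and its vector is added to the impression's total exactly when it fits in the remaining budget;
- *$L$-sparse* if every value of $\Phi_x^\omega$ has at most $L$ non-zero coordinates, where $L\ge1$.

All these mechanisms are $\varepsilon$-DP, because the sum has $\ell_1$-sensitivity at most $\Gamma$.

Stateless mechanisms are the ARA as modeled in [1], where $\Gamma=2^{16}$. Every stateless mechanism is online. Online mechanisms also cover clients that choose each report after looking at the impression's earlier conversions. A per-impression sparsity budget is part of the more detailed model of the ARA in [9].

### 3.2 Error Metric

We study
$$\mathrm{Err}:=\sup_D\ \mathbb E\,\|U-V_D\|^2.$$
This is the error that remains once the clipping thresholds and the count limit have been chosen. We consider a single slice. With several slices, our encoding uses a separate copy of its keys for each, and the lower bounds apply to datasets inside one slice.

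## 4 Encoding Algorithm

The idea is to split each value into a coarse part and a remainder. The coarse part selects a key, which receives a fixed large weight $P$. The true total on that key is then a multiple of $P$, so rounding usually removes its noise entirely.

### 4.1 Aggregation Keys & Histogram Contributions

The parameters are positive integers $k,P,Q$, with $P$ odd and $P+dQ\le\lfloor\Gamma/C\rfloor$. The keys are the *cells* $j\in\{0,\dots,k-1\}^d$, the indices $\ell\in[d]$, and a padding key $\bot$.

> **Algorithm 1 (encoding a conversion $y$).**
> 1. For $\ell\in[d]$, let $j_\ell=\min\{\lfloor ky_\ell\rfloor,k-1\}$ and $f_\ell=ky_\ell-j_\ell\in[0,1]$.
> 2. Contribute $P$ to the cell $j=(j_1,\dots,j_d)$.
> 3. Contribute $\mathsf{RR}(Qf_\ell)$ to each key $\ell\in[d]$.
> 4. Contribute to $\bot$ the amount that brings the total to $\lfloor\Gamma/C\rfloor$.

The padding, taken from [1], gives every contribution the same norm as in that paper. Contribution bounding therefore retains exactly the same conversions, even if some impressions exceed the count limit.

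### 4.2 Reconstruction of Values

> **Algorithm 2 (reconstruction).**
> 1. For each cell $j$, let $\widehat N_j$ be the integer nearest to $W_j/P$.
> 2. Return $U_\ell=\frac1k\big(\sum_j j_\ell\widehat N_j+W_\ell/Q\big)$ for $\ell\in[d]$.
> 3. If the number of conversions is also wanted, return $U_0=\sum_j\widehat N_j$.

**Theorem 4.1.** *Suppose $M$ conversions are retained. Then $\mathbb E\,U_0=M$, and $\mathbb E\,U_\ell$ is the sum of their $\ell$th values. With $\beta=e^{-\alpha P/2}$ and $\nu=\beta(1+\beta^2)/(1-\beta^2)^2$,*
$$\operatorname{Var}(U_0)\le k^d\nu,\qquad \operatorname{Var}(U_\ell)\le\frac{k^d\nu}3+\frac{2/\alpha^2+M/4}{k^2Q^2}.$$

*Proof.* Let $N_j$ be the number of retained conversions in cell $j$, and let $X_j$ be the noise on that key. Then $\widehat N_j-N_j$ is the integer nearest to $X_j/P$. There are no ties, since $P$ is odd. These errors are therefore symmetric, and they are independent.

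For $m\ge1$, the error has absolute value at least $m$ exactly when $|X_j|\ge(m-\frac12)P+\frac12$. By (1), this has probability at most $\beta^{2m-1}$. Hence
$$\mathbb E(\widehat N_j-N_j)^2\le\sum_{m\ge1}(2m-1)\beta^{2m-1}=\nu.$$

The variable $W_\ell/Q$ is independent of these errors. It is unbiased for the sum of the remainders $f_\ell$, with variance at most $(2/\alpha^2+M/4)/Q^2$. The claims follow from $y_\ell=(j_\ell+f_\ell)/k$ and $\sum_j(j_\ell/k)^2\le k^d/3$. ∎

### 4.3 Optimization of Parameters

Let $k_0:=\lceil e^{\eta/(2d+4)}\rceil$. Then both $k_0^de^{-\eta/2}$ and $k_0^{-2}$ are $\Theta(e^{-\eta/(d+2)})$.

**Theorem 4.2.** *If $\eta\ge2d+4$ and $\varepsilon^2\le\Gamma$, there is a stateless, $(C+d+1)$-sparse mechanism with*
$$\mathrm{Err}=O\big((1+Cn\varepsilon^2/\Gamma^2)\,e^{-\eta/(d+2)}\big).$$

*Proof.* Take $k=k_0$ and $Q=\lceil1/\alpha\rceil$, so that $1\le\alpha Q\le2$. Let $P$ be the largest odd integer not exceeding $\lfloor\Gamma/C\rfloor-dQ$. Then $\alpha P\ge\eta-2d-2\ge2$. Thus $\beta\le e^{d+1-\eta/2}\le1/e$, which gives $\nu\le2\beta$.

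All conversions are retained and $M\le Cn$. By Theorem 4.1, each $U_\ell$ is unbiased with variance $O(k^de^{-\eta/2}+(1+Cn\alpha^2)/k^2)$. ∎

## 5 Numerical Evaluation

Table 2 evaluates the bound of Theorem 4.1 for $d=C=1$, $\Gamma=2^{16}$, $Q=2\Gamma/\varepsilon$ and $P=\Gamma-Q-1$. The entries are computed from the formulas. As in [1], both variances omit randomized rounding, which adds less than 5% to ours for $M\le10^6$.

| $\varepsilon$ | Cells $k$ | Linear encoding ($2/\varepsilon^2$) | Algorithms 1 and 2 | Ratio |
|---|---|---|---|---|
| 16 | 15 | $7.8\cdot10^{-3}$ | $6.8\cdot10^{-3}$ | 1.15 |
| 32 | 214 | $2.0\cdot10^{-3}$ | $3.3\cdot10^{-5}$ | 60 |
| 64 | 44,000 | $4.9\cdot10^{-4}$ | $7.6\cdot10^{-10}$ | $6.4\cdot10^5$ |

*Table 2: Variance of the estimated sum, in units of the squared clipping threshold.*

The improvement costs more keys per slice. It affects only the variance term of the objective in [1]; the bias at a given threshold and count limit is unchanged.

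## 6 Lower Bounds

**Theorem 6.1.** *Let $\eta\ge2d+4$ and $\varepsilon^2\le\Gamma$. Every online mechanism satisfies the following.*

*(a) If $n\ge2Ck_0^d$, then $\mathrm{Err}=\Omega(e^{-\eta/3})$ for $d=1$, and $\mathrm{Err}=\Omega(e^{-\eta/4}/\sqrt\eta)$ for $d=2$.*

*(b) If $n\ge c_dCe^{\eta/2}$, for a suitable constant $c_d$, then $\mathrm{Err}=\Omega(e^{-\eta/d}/\eta)$.*

*(c) If $n\ge2Ck_0^d$ and the mechanism is $L$-sparse, then $\mathrm{Err}=\Omega(e^{-\eta/(d+2)}/R_L)$, where $R_L:=(1+\eta/(2L))^L$.*

Note that $R_L$ is polynomial in $\eta$ for fixed $L$, and is $e^{o(\eta)}$ for $L=o(\eta)$.

Noise imitates any one conversion of norm $\Gamma/C$ with probability of order at least $e^{-\eta/2}$. We would like to add this probability over $k^d$ well-separated values. The difficulty is that different values may share keys, so the events may overlap heavily. We show that heavy overlap is itself incompatible with accuracy.

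### 6.1 From Laplace Noise to Random Boxes

Let $r:=e^{-\alpha/2}$. Call $G$ *geometric* if $\Pr[G=g]=(1-r)r^g$ for all integers $g\ge0$.

**Lemma 6.2.** *Let $G,G'$ be geometric and $B$ a fair bit, all independent. The distribution $\mathrm{DLap}(\alpha)$ is a mixture of the law of $\lfloor(G'-G+B)/2\rfloor$ and the point mass at $0$. The point mass has weight at most $\alpha^2/8$.*

*Proof.* We have $\Pr[G'-G=m]=\frac{1-r}{1+r}r^{|m|}$. For $j\ne0$, the rounded variable therefore equals $j$ with probability
$$\frac{1-r}{1+r}\,r^{2|j|}\Big(1+\frac{r+r^{-1}}2\Big)=\sinh(\alpha/2)\,e^{-\alpha|j|}.$$
Give this law weight $1/\cosh(\alpha/2)$. The remaining weight is at most $\ln\cosh(\alpha/2)\le\alpha^2/8$. ∎

Let $\Lambda_k:=\{\frac12+\frac j{2k}:0\le j<k\}^d$. A *box problem* is given by a set $T\subseteq\Lambda_k$ of size $N$ and vectors $w_t\in\mathbb Z_{\ge0}^K$ for $t\in T$. For $h\in\mathbb Z^T$, write
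$$w(h)=\sum_th_tw_t,\qquad v(h)=\sum_th_t\,t.$$
Draw $b$ uniformly from $\{0,1\}^T$, and draw $G,G'\in\mathbb Z_{\ge0}^K$ with independent geometric coordinates. An estimator sees the two corners $w(b)-G$ and $w(b)+G'$, and must estimate $v(b)$. We denote its error vector by $\Delta$ and put $\sigma^2=\mathbb E\|\Delta\|^2$.

**Lemma 6.3.** *Given an online mechanism and $n\ge2Ck^d$, there is a box problem with $N\ge k^d/2$ and $\alpha\|w_t\|_1\le\eta$ for all $t$, which has a deterministic estimator with $\sigma^2\le2\,\mathrm{Err}$. If the mechanism is $L$-sparse, each $w_t$ has at most $L$ non-zero coordinates.*

*Proof.* Reserve $2C$ impressions for each $t\in\Lambda_k$. For each such impression $x$, independently draw a uniform $m_x\in[C]$ and a fair bit $b_x$. Give $x$ exactly $m_x-1+b_x$ conversions, all equal to $t$. Unreserved impressions get none. This random dataset is independent of $\omega$, so its mean squared error is at most $\mathrm{Err}$.

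Let $w_x\ge0$ be the increment of $\Phi_x^\omega$ caused by an $m_x$th copy of $t$. Call $x$ *light* if $\|w_x\|_1\le\Gamma/C$. For fixed $\omega$, the norms of the $C$ possible increments sum to at most $\Gamma$. So, given $\omega$, the impressions are light independently, each with probability at least $1/C$. With probability at least $1-e^{-2}$, the value $t$ has a light impression; let $x(t)$ be the first one.

Generate the noise by Lemma 6.2, and call a key *exposed* if its noise comes from the point mass. Let $T$ be the set of $t$ for which $x(t)$ exists and $w_{x(t)}$ vanishes on all exposed keys. The support of $w_{x(t)}$ has at most $\Gamma$ keys, and $\Gamma\alpha^2/8\le1/8$. Hence
$$\Pr[t\in T]\ge\tfrac78(1-e^{-2})>\tfrac34.$$
By Markov's inequality, $|T|\ge k^d/2$ with probability at least $1/2$.

Now condition on $\omega$, all the $m_x$, the exposed keys, the rounding bits $B_i$, and all bits $b_x$ except $b_t:=b_{x(t)}$ for $t\in T$. Some outcome has $|T|\ge k^d/2$ and conditional mean squared error at most $2\,\mathrm{Err}$. Fix it, and put $w_t:=w_{x(t)}$. The remaining variables $b,G,G'$ have the law required in the box problem.

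On an exposed key, $W_i$ is now a known constant. On any other key, it is a known constant plus
$$\Big\lfloor\frac{(w(b)-G)_i+(w(b)+G')_i+B_i}2\Big\rfloor.$$
So $W$ is determined by the two corners. Since $V_D$ is a known constant plus $v(b)$, the map $\mathcal R$ yields the desired estimator. Finally, $w_t$ is dominated by a value of $\Phi_{x(t)}^\omega$, so it inherits sparsity. ∎

From now on, fix the box problem and estimator given by Lemma 6.3. We may assume $\sigma<\infty$.

### 6.2 An Inequality for Many Perturbations at Once

For $w\in\mathbb Z^K$ and $h\in\mathbb Z^T$, define
$$\kappa(w)=r^{\|w\|_1/2},\qquad \rho(h)=\Pr\big[b+h\in\{0,1\}^T\big],\qquad A(h)=\kappa(w(h))\,\rho(h).$$
Thus $\rho(h)=2^{-\|h\|_1}$ if $h\in\{-1,0,1\}^T$, and $\rho(h)=0$ otherwise. A dot denotes the bilinear product of vectors.

**Lemma 6.4.** *For every finitely supported family of vectors $\lambda_h\in\mathbb C^d$,*
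$$\Big|\sum_hA(h)\,\lambda_h\cdot v(h)\Big|\le2\sigma\Big(\sum_{h,h'}\lambda_h\cdot\overline{\lambda_{h'}}\;A(h-h')\Big)^{1/2}.$$

*Proof.* Let $E_h$ be the event that $b+h\in\{0,1\}^T$ and $-G\le w(h)\le G'$. Its probability is $\rho(h)\kappa(w(h))^2$. The map
$$(b,G,G')\mapsto(b+h,\ G+w(h),\ G'-w(h))$$
is a bijection from $E_h$ to $E_{-h}$. It preserves probabilities, since these depend only on $G+G'$. It also preserves both corners, so it changes $\Delta$ to $\Delta-v(h)$. Therefore
$$\mathbb E\big[\Delta(\mathbf 1_{E_h}-\mathbf 1_{E_{-h}})\big]=\rho(h)\kappa(w(h))^2\,v(h).$$
Put $X_\pm=\sum_h\lambda_h\mathbf 1_{E_{\pm h}}/\kappa(w(h))$. The left side of the lemma equals $|\mathbb E[\Delta\cdot(X_+-X_-)]|$. By Cauchy–Schwarz, it suffices to bound $\mathbb E\|X_\pm\|^2$ by the double sum.

Let $\chi_h=\mathbf 1[-G\le w(h)\le G']/\kappa(w(h))$. For real $p,p'$, the smallest interval containing $0,p,p'$ has length $(|p|+|p'|+|p-p'|)/2$. Applying this in every coordinate gives
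$$\mathbb E[\chi_h\chi_{h'}]=\kappa(w(h-h')).$$
Now extend the sum over $b\in\{0,1\}^T$ to all of $\mathbb Z^T$, which only adds non-negative terms:
$$\begin{aligned}\mathbb E\|X_+\|^2&\le2^{-N}\sum_{b\in\mathbb Z^T}\mathbb E_{G,G'}\Big\|\sum_h\lambda_h\chi_h\mathbf 1\big[b+h\in\{0,1\}^T\big]\Big\|^2\\&=\sum_{h,h'}\lambda_h\cdot\overline{\lambda_{h'}}\;\kappa(w(h-h'))\,\rho(h-h').\end{aligned}$$
The same bound holds for $X_-$, because $A$ is even. ∎

### 6.3 One and Two Queries

We measure the overlap between encodings by $J$, and the crowding of the values by $H$:
$$J:=\sum_{t,u\in T}\kappa(w_t-w_u),\qquad H:=\max_{u\in T}\sum_{t\in T\setminus\{u\}}\|t-u\|^{-2}.$$

**Lemma 6.5.** *For every $d$,*
$$\sigma^2J\ge N^2e^{-\eta/2}/64\tag{2}$$
*and*
$$J\le2N+64\sigma^2NH.\tag{3}$$

*Proof.* Let $\delta_t\in\mathbb Z^T$ denote the unit vectors. For (2), apply Lemma 6.4 with $\lambda_{\delta_t}=(1,0,\dots,0)$ for all $t$, and all other $\lambda_h$ zero. We have $A(\delta_t)\ge e^{-\eta/4}/2$, and the first coordinate of $t$ is at least $1/2$. This gives $Ne^{-\eta/4}/4\le2\sigma\sqrt J$.

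For (3), fix $t$ and take $\lambda_{\delta_u-\delta_t}=(u-t)/\|u-t\|^2$ for $u\ne t$, with all other $\lambda_h$ zero. Lemma 6.4 gives
$$\frac14\sum_{u\ne t}\kappa(w_u-w_t)\le2\sigma\Big(\sum_{u,u'\ne t}\frac{\kappa(w_u-w_{u'})}{\|u-t\|\,\|u'-t\|}\Big)^{1/2}.$$
For any $u,u'$, Cauchy–Schwarz shows that $\sum_{t\ne u,u'}(\|u-t\|\,\|u'-t\|)^{-1}\le H$. Summing over $t$ and using Cauchy–Schwarz again,
$$J-N\le8\sigma\sqrt{NJH}\le J/2+32\sigma^2NH.\qquad∎$$

*Proof of Theorem 6.1(a).* Take $k=k_0$. Combining (2) and (3) gives
$$\sigma^2(1+32\sigma^2H)\ge Ne^{-\eta/2}/128=\Omega(k^{-2}).$$
The grid has spacing $1/(2k)$, so
$$H\le4k^2\sum_{j\in\mathbb Z^d,\ 0<\|j\|_\infty<k}\|j\|^{-2}.$$
Put $s=\sigma^2k^2$. For $d=1$ we have $H=O(k^2)$, so $s+s^2=\Omega(1)$ and $s=\Omega(1)$. For $d=2$ we have $H=O(k^2\eta)$, so $s+\eta s^2=\Omega(1)$ and $s=\Omega(\eta^{-1/2})$. In both cases the claim follows from $\mathrm{Err}\ge s/(2k^2)$. ∎

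### 6.4 Any Number of Queries

For $d\ge3$, the quantity $H$ is too large for (3) to suffice. We use instead the non-negativity of contributions, which lets them serve as exponents of a polynomial. For $c\in\mathbb Z_{\ge0}^K$, let
$$Z_c:=\sum_{t:\,w_t\ge c}r^{\|w_t-c\|_1}.$$
This is a weighted count of the encodings that extend the common part $c$.

**Lemma 6.6.** *If $\sigma^2\le\sigma_*^2:=1/(4\pi^2dk^2\ln(1+N))$, then $Z_c\le16e^{12}$ for every $c$.*

*Proof.* **Step 1: random phases.** Draw the following angles independently.

- For $i\in K$, let $\xi_i$ follow the Poisson kernel of the unit disc at the point $\sqrt r$. Thus $\mathbb E\,e^{\mathrm im\xi_i}=r^{|m|/2}$ for $m\in\mathbb Z$.
- For $t\in T$, let $\psi_t$ have density $(1+\cos\psi)/(2\pi)$. Thus $\mathbb E\,e^{\mathrm im\psi_t}$ is $1$ for $m=0$, is $1/2$ for $|m|=1$, and is $0$ otherwise.

Put $\theta_t=\xi\cdot w_t+\psi_t$. Then $\mathbb E\,e^{\mathrm ih\cdot\theta}=A(h)$ for all $h\in\mathbb Z^T$.

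For $\tau\in\mathbb R^d$, let $\theta_t^\tau=\theta_t+\tau\cdot t$. We claim that every smooth function $\varphi$ on the torus $(\mathbb R/2\pi\mathbb Z)^T$ satisfies
$$\Big|\frac{d}{ds}\mathbb E\,\varphi(\theta^{s\tau})\Big|\le2\sigma\|\tau\|\,\big(\mathbb E|\varphi(\theta^{s\tau})|^2\big)^{1/2}.\tag{4}$$
For a trigonometric polynomial $\varphi(\theta)=\sum_h\varphi_he^{\mathrm ih\cdot\theta}$, this is Lemma 6.4 with $\lambda_h=\mathrm i\varphi_he^{\mathrm is\tau\cdot v(h)}\tau$. The general case follows because the Fourier series of a smooth function converges uniformly, together with its first derivatives.

Fix $c$ with $Z:=Z_c>0$. The sums below range over those $t$ with $w_t\ge c$. Put $\kappa_t=\kappa(w_t-c)$, so that $\sum_t\kappa_t^2=Z$. Define
$$F(\theta)=\sum_t\kappa_te^{\mathrm i\theta_t},\qquad \varphi=\ln(1+|F|^2/Z),\qquad g(\tau)=\mathbb E\,\varphi(\theta^\tau).$$
By Cauchy–Schwarz, $0\le\varphi\le\ln(1+N)$. Also $g>0$, since $\theta$ has a density and $F$ is a non-zero trigonometric polynomial. We now bound $g(0)$ from both sides.

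**Step 2: accuracy makes $g(0)$ small.** Distinct points of $T$ differ by a non-zero element of $\frac1{2k}\mathbb Z^d$. For each fixed $\theta$, the average of $|F(\theta^\tau)|^2$ over $\tau\in[-2\pi k,2\pi k]^d$ is therefore exactly $Z$. By concavity of the logarithm, some $\tau$ in this cube has $g(\tau)\le\ln2$.

Since $\varphi^2\le\varphi\ln(1+N)$, inequality (4) and $\sigma\le\sigma_*$ give
$$\Big|\frac d{ds}\sqrt{g(s\tau)}\Big|\le\sigma\|\tau\|\sqrt{\ln(1+N)}\le1.$$
Integrating over $s\in[0,1]$ yields $g(0)\le(1+\sqrt{\ln2})^2\le4$.

**Step 3: a large $Z$ makes $g(0)$ large.** Fix $\psi$, and for $z\in\mathbb C^K$ let
$$p(z)=\sum_t\kappa_te^{\mathrm i\psi_t}\prod_{i\in K}z_i^{(w_t-c)_i}.$$
This is a polynomial, because $w_t\ge c$. Moreover, $|F(\theta)|=|p(z)|$ at $z=(e^{\mathrm i\xi_i})_{i\in K}$.

The function $\ln(1+|p|^2/Z)$ is subharmonic in each variable. The Poisson average of a subharmonic function is at least its value at the corresponding interior point. Applying this one variable at a time,
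$$\mathbb E_\xi\,\varphi(\theta)\ge\ln\Big(1+\frac{|p(\sqrt r,\dots,\sqrt r)|^2}Z\Big)=\ln\Big(1+\frac1Z\Big|\sum_t\kappa_t^2e^{\mathrm i\psi_t}\Big|^2\Big).$$
The real part of the last sum is at most $Z$ and has mean $Z/2$. By Markov's inequality, it is at least $Z/4$ with probability at least $1/3$. Hence $g(0)\ge\frac13\ln(1+Z/16)$, and Step 2 gives $Z\le16e^{12}$. ∎

*Proof of Theorem 6.1(b).* Let $k$ be the least integer with $k^d>32e^{12}e^{\eta/2}$, and choose $c_d$ so that $n\ge2Ck^d$. For $c=0$,
$$Z_0\ge Ne^{-\eta/2}>16e^{12}.$$
Lemma 6.6 then forces $\sigma^2>\sigma_*^2=\Omega(e^{-\eta/d}/\eta)$. ∎

*Proof of Theorem 6.1(c).* Take $k=k_0$. If $\sigma>\sigma_*$, then $\sigma^2=\Omega(e^{-\eta/(d+2)}/\eta)$. This suffices, since $R_L\ge1+\eta/2$. So assume $\sigma\le\sigma_*$, in which case every $Z_c$ is at most $16e^{12}$.

Write $(\cdot)_+$ for the coordinatewise positive part. The number $\kappa(w_t-w_u)$ is the geometric mean of $r^{\|(w_u-w_t)_+\|_1}$ and $r^{\|(w_t-w_u)_+\|_1}$. Therefore
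$$J\le\sum_{t,u}r^{\|(w_u-w_t)_+\|_1}.$$
Let $\mu(0)=1$ and $\mu(m)=1-r$ for $m\ge1$. For non-negative integers $a,a'$, a telescoping sum gives
$$r^{(a'-a)_+}=\sum_{m=0}^{\min\{a,a'\}}\mu(m)\,r^{a'-m}.$$
Multiply this identity over the keys and sum over $u$. For each $t$ we obtain
$$\sum_ur^{\|(w_u-w_t)_+\|_1}=\sum_{0\le c\le w_t}Z_c\prod_i\mu(c_i)\le16e^{12}\prod_i\big(1+(1-r)w_{t,i}\big).$$
At most $L$ factors differ from $1$, and $(1-r)\|w_t\|_1\le\alpha\|w_t\|_1/2\le\eta/2$. By the AM–GM inequality, the product is at most $R_L$. Thus $J=O(NR_L)$, and (2) gives
$$\sigma^2=\Omega(Ne^{-\eta/2}/R_L)=\Omega(e^{-\eta/(d+2)}/R_L).\qquad∎$$

### 6.5 Joint Encodings and Unrestricted Mechanisms

**Lemma 6.7.** *The infimum of $\mathrm{Err}$ over joint mechanisms with count limit $C$ is exactly $C^2$ times the infimum with count limit $1$. The same holds for arbitrary $\varepsilon$-DP mechanisms.*

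*Proof.* Given a mechanism for count limit $1$, replace each non-empty sequence $D_x$ by its sum divided by $C$, run the mechanism, and multiply the estimate by $C$. Conversely, given a mechanism for count limit $C$, replace each single conversion by $C$ copies, run the mechanism, and divide the estimate by $C$. ∎

For $C=1$, every joint mechanism is online. Theorems 4.2 and 6.1 with $\eta=\varepsilon$ therefore give the fourth row of Table 1. The last row is known [8, 11]; we include the standard argument for general $d$.

**Lemma 6.8.** *The infimum of $\mathrm{Err}$ over all $\varepsilon$-DP mechanisms is $\Theta(C^2e^{-2\varepsilon/(d+2)})$.*

*Proof.* By Lemma 6.7, assume $C=1$. Let $k=\lceil e^{\varepsilon/(d+2)}\rceil$. Release the $k^d$ cell counts with $\mathrm{DLap}(\varepsilon-d)$ noise, and the $d$ sums of remainders with continuous Laplace noise of scale $1$. This is $\varepsilon$-DP and gives error $O(k^de^{-\varepsilon}+k^{-2})$.

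For the converse, we use a packing argument [10]. Suppose $\mathrm{Err}\le1/(32k^2)$, since otherwise we are done. The open balls of radius $1/(4k)$ around the points of $\Lambda_k$ are disjoint, and lie at distance at least $1/4$ from the origin. On the dataset with a single conversion $t$, the ball around $t$ has probability at least $1/2$. On the empty dataset, each ball then has probability at least $e^{-\varepsilon}/2$. So $\mathrm{Err}\ge k^de^{-\varepsilon}/32$. ∎

To compare exponents, fix $C$ and $d$, and let $n$ and $\Gamma$ grow with $\varepsilon$ so that Theorem 6.1 applies and $Cn\le(\Gamma/\varepsilon)^2$. The best joint encoding then attains exactly half the unrestricted exponent for $d\le2$. For $d\ge3$, the fraction lies between $\frac12$ and $\frac12+\frac1d$.

## 7 Related Work

The closest work is [1], whose model and padding key we use. Dawson et al. [6] optimize summary reports for hierarchical queries, and Ghazi et al. [9] prove privacy guarantees for interactive use of the API. We know of no earlier lower bound that separates all ARA encodings from unrestricted DP mechanisms.

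The gap between Laplace noise and optimal noise at large $\varepsilon$ was established by Geng and Viswanath [8]. Harrison and Manurangsi [11] reach the optimal order with infinitely divisible noise, using a split into a coarse part and a remainder. Algorithm 1 moves that split from the noise to the encoder. Hillebrand et al. [12] obtain staircase noise by post-processing discrete Laplace noise calibrated to sensitivity $1$. This is consistent with our lower bounds, which concern noise calibrated to a sensitivity $\Gamma\ge\varepsilon^2$.

Letting a value select a channel is known in communications as type-based multiple access [15]. Martinez-Gost et al. [13] show that rounding the received counts gives exponentially small error for a fixed alphabet under Gaussian noise. Our algorithm is thus an adaptation of known ideas, and our main contribution is the converse. Error exponents for conveying one sender's parameter through Gaussian noise are studied in [5, 14].

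Lemma 6.4 follows the approach of the multiple-test-point bounds of Barankin [3] and of Weiss and Weinstein [4]. The random boxes are related to the random-binning representation of the Laplace kernel by Rahimi and Recht [16]. Step 3 of Lemma 6.6 is the subharmonicity argument familiar from Szegő's theorem. The quantities $Z_c$ were suggested by the links of spread set systems [2].

## 8 Conclusion and Future Directions

When $\varepsilon/C$ is large, a nonlinear encoding reduces the variance of summary reports exponentially. For one or two queries, in the regime of our theorems, the encoding of Section 4 has the best possible exponent, and letting the encoder see earlier conversions does not improve it.

Two gaps remain. For $d=2$, the bounds differ by a factor of order $\sqrt\eta$. For $d\ge3$, we have not excluded that encodings touching $\Omega(\eta)$ keys per impression improve on the exponent $1/(d+2)$.

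Our lower bounds are also worst-case and require exponentially many impressions in $\eta$. It would be useful to determine the best encoding for small slices, and to tune $k$, $P$ and $Q$ together with the clipping thresholds on real conversion data.
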